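\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}

\title{An Elementary Embedding of Sparse Vectors from $\ell_2$ to $\ell_1$\\ via Polynomial Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foucart constructed explicit $m\times N$ matrices embedding $s$-sparse complex vectors from $\ell_2$ to $\ell_1$ with distortion at most $2$, where $m$ is of order $s^4$ up to logarithmic factors. His proof combines the Weil bound, a Golomb ruler, and a set of fourth-moment identities. This note obtains the same inequalities by a short self-contained argument, whose arithmetic input is that a nonzero polynomial of degree $d$ has at most $d$ roots. Each entry of the new matrix is a single root of unity, and the exponent of $s$ drops from $4$ to $3$. An addendum gives a short proof for Foucart's own matrix as well, for which the Weil bound is retained.
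\end{abstract}

\section{Motivation from Compressive Sensing}
\label{SecIntro}

A vector $x\in\bC^N$ is $s$-sparse if at most $s$ of its entries are nonzero. Compressive sensing \cite{CRT,Don} recovers such a vector from $m\ll N$ linear measurements $Ax$. One sufficient condition for recovery is that $\|Ax\|_1$ be comparable to $\|x\|_2$ on vectors whose sparsity is a suitable multiple of $s$, see \cite[Chapter 14]{BookDS}. The ratio of the upper to the lower constant in this comparison is called the distortion. Gaussian matrices achieve constant distortion with $m\asymp s\ln(eN/s)$, and the difficulty is to replace them by explicit matrices.

The main theorem of Foucart \cite[Theorem 4]{Fou} exhibits an explicit $A\in\bC^{m\times N}$ such that
\begin{equation}
\label{Goal}
\frac{m}{\sqrt3}\,\|x\|_2\le\|Ax\|_1\le\frac{2m}{\sqrt3}\,\|x\|_2
\qquad\text{for every $s$-sparse }x\in\bC^N .
\end{equation}
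It is stated for $N\gg s^4$, with a number of rows
\begin{equation}
\label{Rows}
m=6p^2-6p+1,\qquad p\text{ prime},\qquad
9s^2\lceil\ln^2N\rceil\le p\le18s^2\lceil\ln^2N\rceil .
\end{equation}
Thus $m\asymp s^4\ln^4N$. (The order printed in \cite{Fou} is $s^4\ln^2N$, which does not agree with \eqref{Rows}. Remark \ref{RkLog} attains that order too.)

The aim here is a simpler route to \eqref{Goal}. Section \ref{SecKnown} reviews earlier work and attributes the ingredients. The proof occupies Sections \ref{SecInner} and \ref{SecMain}. It uses a new matrix with only $m\asymp s^3\ln^3N$ rows, and it quotes nothing beyond orthogonality of characters, H\"older's inequality, and Bertrand's postulate. Section \ref{SecAdd}, which this proof does not need, returns to the particular matrices of \cite{Fou}.

Throughout, $e_q(t):=\exp(2\pi i t/q)$, the residue of $t$ in $\{0,\ldots,q-1\}$ is written $(t)_q$, and $\bE$ denotes the average over a finite set.

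\section{Earlier Deterministic Constructions}
\label{SecKnown}

The strategy of \cite{Fou} is to compose two maps:
\begin{itemize}
\item[(i)] a matrix of small coherence, which nearly preserves the $\ell_2$-norm of $s$-sparse vectors and has $n\asymp s^2$ rows, up to logarithmic factors;
\item[(ii)] an embedding of the whole space $\ell_2^n$ into $\ell_1^{cn^2}$.
\end{itemize}
For (i), Foucart lists several candidates, including DeVore's binary matrix \cite{DeV}, and selects one whose coherence is controlled by the Weil bound \cite{Wei}. For (ii), he uses the Golomb ruler of Erd\H{o}s and Tur\'an \cite{ErdTur}. He also points out that heavier tools give smaller exponents, namely Indyk's embedding \cite{Ind} of $\ell_2^n$ into $\ell_1^{n^{1+o(1)}}$ in (ii) and, for nearly square matrices, the construction of \cite{BDFKK} in (i). In the nearly square regime, K\"ummerle and Mixon \cite{KumMix} recently reached $n=s^{3/2+o(1)}$. The exponent $3$ obtained below is therefore not a record. Its interest is that it comes with so short a proof.

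The ingredients of that proof are classical. Lemma \ref{LemSidon} is the fourth-moment argument for Sidon sets, which goes back to Rudin \cite{Rud}. It has a counterpart for four-wise independent signs \cite{Ber,LLR} and also underlies \cite[Theorem 3]{Fou}. The parabola to which it is applied is the basis of the ruler of \cite{ErdTur}. Sorting polynomials by their value at a point is a standard form of universal hashing \cite{CarWeg}, and it is what DeVore's matrix does.

The simplification comes from the way these ingredients are combined. DeVore's matrix consists of $q$ blocks of $q$ rows, with $q\asymp s\ln N$, and a typical block already preserves the norm of a given sparse vector approximately. One can thus embed each block into $\ell_1$ separately, over the same field $\bF_q$, and then average. Blockwise embedding into $\ell_1$ appears in \cite{Ind,IndSza} in the construction of Euclidean sections. I have not found the present combination in the literature.

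\section{Explicit embedding from $\ell_2^q(\bC)$ into $\ell_1^{q^2}(\bC)$}
\label{SecInner}

Only one lemma is needed. Its proof applies Parseval's identity to a function and to its square.

\begin{lemma}
\label{LemSidon}
Let $\chi_0,\ldots,\chi_{n-1}$ be characters of a finite abelian group such that the products $\chi_t\chi_{t'}$, $t\le t'$, are all distinct. Then
\[
\frac{1}{\sqrt2}\,\|y\|_2\le\bE\,\Big|\sum_t y_t\chi_t\Big|\le\|y\|_2
\qquad\text{for every }y\in\bC^n .
\]
\end{lemma}

\begin{proof}
Assume that $\|y\|_2=1$. Each of
\[
P:=\sum_t y_t\chi_t
\qquad\text{and}\qquad
P^2=\sum_t y_t^2\,\chi_t^2+\sum_{t<t'}2y_ty_{t'}\,\chi_t\chi_{t'}
\]
is an expansion in distinct, hence orthonormal, characters. Therefore
\[
\bE|P|^2=1
\qquad\text{and}\qquad
\bE|P|^4=\sum_t|y_t|^4+4\sum_{t<t'}|y_t|^2|y_{t'}|^2\le2 .
\]
The inequalities of H\"older and Cauchy--Schwarz, in the form
\begin{equation}
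\label{Holder}
\bE|P|^2\le(\bE|P|)^{2/3}(\bE|P|^4)^{1/3}
\qquad\text{and}\qquad
\bE|P|\le(\bE|P|^2)^{1/2},
\end{equation}
now give $1/\sqrt2\le\bE|P|\le1$.
\end{proof}

Let $q$ be an odd prime. For $t,t'\in\bF_q$,
\begin{equation}
\label{Pair}
t+t'\ \text{ and }\ t^2+t'^2\ \text{ determine the unordered pair }\{t,t'\},
\end{equation}
since they determine $2tt'$ and hence the polynomial $(X-t)(X-t')$. So the lemma applies to the characters $\chi_t(u,v)=e_q(ut+vt^2)$ of $\bF_q^2$, and it yields
\begin{equation}
\label{Inner}
\frac{1}{\sqrt2}\,\|y\|_2\le\bE_{u,v}\,\Big|\sum_{t\in\bF_q}y_t\,e_q(ut+vt^2)\Big|\le\|y\|_2
\qquad\text{for every }y\in\bC^q .
\end{equation}

\section{Explicit embedding of $s$-sparse vectors from $\ell_2^N(\bC)$ to $\ell_1^{cs^3}(\bC)$}
\label{SecMain}

The matrix is obtained by substituting the value of a polynomial for $t$ in \eqref{Inner}. The prime $q$ below exists by Bertrand's postulate.

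\begin{theorem}
\label{ThmMain}
Let $N\ge3$ and $s\ge1$ be integers, let $q$ be a prime with $4s\ln N\le q\le8s\ln N$, and let $d$ be the integer with $q^d<N\le q^{d+1}$. Let $\cF$ be any set of $N$ polynomials over $\bF_q$ of degree at most $d$. Then the matrix with $m=q^3$ rows and entries
\[
A_{(a,u,v),f}=e_q\big(uf(a)+vf(a)^2\big),
\qquad (a,u,v)\in\bF_q^3,\quad f\in\cF,
\]
satisfies \eqref{Goal}.
\end{theorem}

\begin{proof}
Let $x$ be $s$-sparse with $\|x\|_2=1$. For each $a\in\bF_q$, define $y^a\in\bC^q$ by
\[
y^a_t:=\sum_{f:\,f(a)=t}x_f,
\qquad\text{so that}\qquad
(Ax)_{(a,u,v)}=\sum_{t\in\bF_q}y^a_t\,e_q(ut+vt^2).
\]
Applying \eqref{Inner} to each $y^a$ and averaging over $a$ gives
\begin{equation}
\label{Blocks}
\frac{1}{\sqrt2}\,\bE_a\|y^a\|_2\le\frac{\|Ax\|_1}{m}\le\bE_a\|y^a\|_2 .
\end{equation}
Since $|z-1|\le|z^2-1|$ for $z\ge0$, expanding $\|y^a\|_2^2$ shows that
\[
\big|\|y^a\|_2-1\big|\le\big|\|y^a\|_2^2-1\big|
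\le\sum_{f\ne f':\,f(a)=f'(a)}|x_f|\,|x_{f'}| .
\]
Two distinct members of $\cF$ agree at no more than $d$ points $a$, and $\|x\|_1^2\le s$. Hence
\begin{equation}
\label{Collide}
\big|\bE_a\|y^a\|_2-1\big|
\le\frac dq\sum_{f\ne f'}|x_f|\,|x_{f'}|
=\frac dq\big(\|x\|_1^2-1\big)
\le\frac{(s-1)d}{q}\le\frac18 .
\end{equation}
The last inequality is trivial for $s=1$. For $s\ge2$, it holds because $q>8>e^2$, so that $d<(\ln N)/2\le q/(8s)$. By \eqref{Blocks} and \eqref{Collide},
\[
\frac1{\sqrt3}<\frac{7}{8\sqrt2}\le\frac{\|Ax\|_1}{m}\le\frac98<\frac2{\sqrt3}. \qedhere
\]
\end{proof}

\begin{remark}
This matrix always has fewer rows than Foucart's. Indeed, a prime $p$ as in \eqref{Rows} satisfies $p\ge18$ and $q\le\frac83\sqrt p$, so that
\[
q^3\le19p^{3/2}<5p^2<6p^2-6p+1 .
\]
To obtain \eqref{Goal} with exactly the value of $m$ in \eqref{Rows}, append $m-q^3$ zero rows and multiply the matrix by $m/q^3$.
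\end{remark}

\begin{remark}
\label{RkLog}
A second hashing in the manner of \cite{CarWeg} trades a factor $\ln N$ for a factor $s$. Take a prime $r$ between $100s$ and $200s$. For $a\in\bF_q$ and $b\in\bF_q\setminus\{0\}$, let $h_{a,b}(f)\in\bF_r$ be the class of $(bf(a))_q$ modulo $r$. Consider the matrix with entries $e_r\big(uh_{a,b}(f)+vh_{a,b}(f)^2\big)$, where $u,v\in\bF_r$. It has $m=q(q-1)r^2\asymp s^4\ln^2N$ rows.

Suppose that $f(a)\ne f'(a)$. Then $h_{a,b}(f)=h_{a,b}(f')$ forces $b(f(a)-f'(a))$ to be congruent modulo $q$ to a nonzero multiple of $r$ of absolute value at most $q-1$. This happens for at most $2(q-1)/r$ values of $b$. The proof above thus applies with $d/q+2/r$ in place of $d/q$. The bound in \eqref{Collide} becomes $1/8+1/50=0.145$, and \eqref{Goal} follows from $0.855/\sqrt2>1/\sqrt3$ and $1.145<2/\sqrt3$.
\end{remark}

\section{Addendum: the Weil--Golomb matrix, sign matrices}
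\label{SecAdd}

Theorem 4 of \cite{Fou} also specifies a matrix. Lemma \ref{LemSidon} and \eqref{Pair} give a short proof for that very matrix, without the restriction $N\gg s^4$. Unlike Theorem \ref{ThmMain}, this proof keeps the plan of \cite{Fou} and its use of the Weil bound (\cite{Wei}, see \cite[Theorem 5.38]{LidNie}): if $p$ is prime and $F\in\bF_p[X]$ has $1\le\deg F<p$, then
\begin{equation}
\label{Weil}
\Big|\sum_{k\in\bF_p}e_p(F(k))\Big|\le(\deg F-1)\sqrt p .
\end{equation}

\begin{theorem}[{\cite[Theorem 4]{Fou}}]
\label{ThmFou}
Let $N\ge2$ and $s\ge1$ be integers, let $p$ and $m$ be as in \eqref{Rows}, and let $\cF$ be any set of $N$ polynomials over $\bF_p$ of degree at most $d=\lceil\ln(N/p)/\ln p\rceil$. With $g(k):=2pk+(k^2)_p$, the matrix with entries
\[
A_{j,f}=\frac1{\sqrt p}\sum_{k=0}^{p-1}e_m\big(jg(k)\big)\,e_p\big(kf(k)\big),
\qquad 0\le j<m,\quad f\in\cF,
\]
satisfies \eqref{Goal}.
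\end{theorem}

\begin{proof}
As $0\le g(k)+g(k')<4p^2<m$, the integer $g(k)+g(k')$ is determined by its class modulo $m$. Its quotient and remainder on division by $2p$ are $k+k'$ and $(k^2)_p+(k'^2)_p$, and these determine $\{k,k'\}$ by \eqref{Pair}. So Lemma \ref{LemSidon} applies to the characters $\chi_k(j)=e_m(jg(k))$ of $\bZ/m\bZ$.

For an $s$-sparse unit vector $x$, write $Ax=\sum_k y_k\chi_k$ with $y_k:=p^{-1/2}\sum_f x_f\,e_p(kf(k))$. Note that $d<\ln N\le\sqrt p/(3s)$. For $f\ne f'$, the polynomial $X\cdot(f-f')$ has degree between $1$ and $d+1<p$, so \eqref{Weil} gives
\[
\big|\|y\|_2^2-1\big|\le\frac{d}{\sqrt p}\sum_{f\ne f'}|x_f|\,|x_{f'}|\le\frac{sd}{\sqrt p}\le\frac13 .
\]
By Lemma \ref{LemSidon}, $\|Ax\|_1/m$ lies between $\sqrt{2/3}/\sqrt2=1/\sqrt3$ and $\sqrt{4/3}=2/\sqrt3$.
\end{proof}

\begin{remark}
For this particular matrix, an exponential sum estimate is part of the statement. Take $s=2$, a nonzero $f$ of degree at most $d$, and $\cF\supseteq\{0,f\}$, and put $S:=\sum_k e_p(kf(k))$. A suitable unit vector supported on $\{0,f\}$ has $\|y\|_2^2=1-|S|/p$. Since $\|Ax\|_1\le m\|y\|_2$, Theorem \ref{ThmFou} implies $|S|\le2p/3$ for degrees up to $d\asymp\sqrt p/\ln p$. This is why the matrix was changed in Theorem \ref{ThmMain}.
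\end{remark}

\begin{remark}
The criterion behind the real, quasideterministic construction \cite[Theorem 1]{Fou} also follows directly from \eqref{Holder}. It concerns $A\in\{\pm1\}^{m\times N}$ with $m\ge\kappa^2\delta^{-2}s^4$, $\delta\in(0,1)$, such that the entrywise product of any two or any four distinct columns has mean at most $\kappa/\sqrt m$ in absolute value. Note that $\kappa/\sqrt m\le\delta/s^2$.

Let $P=Ax$ for an $s$-sparse unit vector $x\in\bR^N$. Expand $P^2$ and $P^4$, and cancel equal columns in pairs. The terms with no column left add up to $1$ and to $3-2\|x\|_4^4$, respectively. Every other term retains two or four distinct columns. As $\|x\|_1^2\le s$, it follows that $|\bE P^2-1|\le\delta$ and $\bE P^4\le3+\delta$. Then \eqref{Holder} yields
\[
\frac{(1-\delta)^{3/2}}{(3+\delta)^{1/2}}\le\frac{\|Ax\|_1}{m}\le(1+\delta)^{1/2},
\]
which implies the distortion bound $\sqrt3\,\big((1+\delta)/(1-\delta)\big)^{3/2}$ of \cite{Fou}.
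\end{remark}

\begin{thebibliography}{99}

\bibitem{CRT} E. Cand\`es, J. Romberg, T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. IEEE Trans. Inform. Theory 52 (2006), 489--509.

\bibitem{Don} D. Donoho, Compressed sensing. IEEE Trans. Inform. Theory 52 (2006), 1289--1306.

\bibitem{BookDS} S. Foucart, \emph{Mathematical Pictures at a Data Science Exhibition}. Cambridge University Press, 2022.

\bibitem{Fou} S. Foucart, Linearly embedding sparse vectors from $\ell_2$ to $\ell_1$ via deterministic dimension-reducing maps. arXiv:2310.18565 (2023).

\bibitem{DeV} R. DeVore, Deterministic constructions of compressed sensing matrices. J. Complexity 23 (2007), 918--925.

\bibitem{Wei} A. Weil, On some exponential sums. Proc. Nat. Acad. Sci. USA 34 (1948), 204--207.

\bibitem{ErdTur} P. Erd\H{o}s, P. Tur\'an, On a problem of Sidon in additive number theory, and on some related problems. J. London Math. Soc. 16 (1941), 212--215.

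\bibitem{Ind} P. Indyk, Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. Proc. 39th ACM Symposium on Theory of Computing (2007); also ECCC TR06-126.

\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, D. Kutzarova, Explicit constructions of RIP matrices and related problems. Duke Math. J. 159 (2011), 145--185.

\bibitem{KumMix} C. K\"ummerle, D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475 (2026).

\bibitem{Rud} W. Rudin, Trigonometric series with gaps. J. Math. Mech. 9 (1960), 203--227.

\bibitem{Ber} B. Berger, The fourth moment method. SIAM J. Comput. 26 (1997), 1188--1207.

\bibitem{LLR} N. Linial, E. London, Y. Rabinovich, The geometry of graphs and some of its algorithmic applications. Combinatorica 15 (1995), 215--245.

\bibitem{CarWeg} J. L. Carter, M. N. Wegman, Universal classes of hash functions. J. Comput. System Sci. 18 (1979), 143--154.

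\bibitem{IndSza} P. Indyk, S. Szarek, Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction. arXiv:1001.0041 (2010).

\bibitem{LidNie} R. Lidl, H. Niederreiter, \emph{Finite Fields}, 2nd edition. Cambridge University Press, 1997.

\end{thebibliography}

\end{document}
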